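# Generating Vertices of Polyhedra: A Direct Hardness Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether a given list contains all vertices of a possibly unbounded polyhedron, described by linear inequalities, is known to be coNP-complete. We give a short, self-contained proof that does not pass through negative cycles of graphs. To a CNF we associate three families of linear constraints, and show that the vertices of the resulting polyhedron are one unit vector for each clause and one 0/1-vector for each satisfying assignment. The same argument therefore yields the known strengthening to polyhedra with 0/1-vertices. It does not apply to bounded polyhedra.

## 1. Introduction

**1.1. Vertex enumeration.** By the Minkowski–Weyl theorem, a pointed polyhedron

$$P=\{x\in\mathbb R^n : Ax\le b\} \tag{1.1}$$

is determined by its set of vertices $\mathcal V(P)$ together with its set of extreme directions $\mathcal D(P)$; see, e.g., [9]. We are concerned with the cost of computing $\mathcal V(P)$ from $A\in\mathbb Q^{m\times n}$ and $b\in\mathbb Q^m$, whose total bit size we denote by $L$. Following Boros, Elbassioni, Gurvich, and Makino [1], we consider two problems.

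> $\mathrm{Dec}(P,\mathcal X)$: For a system (1.1) and a list $\mathcal X\subseteq\mathcal V(P)$, decide whether $\mathcal X=\mathcal V(P)$.
>
> $\mathrm{Gen}(P)$: For a system (1.1), list $\mathcal V(P)$.

An algorithm for $\mathrm{Gen}(P)$ is called

- *output polynomial* if it halts within $\mathrm{poly}(n,m,L,|\mathcal V(P)|)$ steps;
- *incremental polynomial* if, for every $\mathcal X\subseteq\mathcal V(P)$, it needs only $\mathrm{poly}(n,m,L,|\mathcal X|)$ steps to produce a vertex outside $\mathcal X$ or to report that the list is complete.

Our purpose is to give a simple proof of the following statement.

**Theorem 1.1** ([7, 2]). *Problem $\mathrm{Dec}(P,\mathcal X)$ is coNP-complete for possibly unbounded polyhedra (1.1). Unless $\mathrm P=\mathrm{NP}$, problem $\mathrm{Gen}(P)$ has neither an output polynomial nor an incremental polynomial algorithm. Both hardness claims hold already when all entries of $A$ and $b$ belong to $\{0,\pm1\}$ and $\mathcal V(P)\subseteq\{0,1\}^n$.*

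**1.2. Earlier proofs and related results.** Hardness for general polyhedra is due to Khachiyan, Boros, Borys, Elbassioni, and Gurvich [7], and appears as Theorem 4.1 in [1]. Boros, Elbassioni, Gurvich, and Tiwary [2] extended it to polyhedra with 0/1-vertices. In contrast, the vertices of a bounded 0/1-polyhedron can be listed in output polynomial time [3].

The proofs in [7, 1, 2], which are the only ones we know of, have three stages. First, a CNF is turned into a weighted graph by joining two series-parallel networks and gluing them at a gadget for each occurrence of a literal. Second, the cycles that cross between the networks inside the gadgets are analyzed, to exclude unintended negative cycles. Third, the negative cycles are matched with the vertices of a polyhedron. We need none of these stages: we write the polyhedron down directly from the CNF and find all its vertices by comparing tight inequalities. The hardness of generating negative cycles, a separate result of [7], is not reproved here.

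We retain the general plan of [7, 1], which is to exhibit a few obvious vertices such that another one exists exactly when the CNF is satisfiable. Treating a literal and its negation as separate variables is a standard device, used also in [1, Section A.2.1]. So is viewing a satisfying assignment as a consistent choice of literals from the clauses, as in Karp's reduction to the clique problem [6].

Hardness is also known for finding a vertex of a prescribed kind. Fukuda, Liebling, and Margot [5] proved it for a vertex minimizing a linear function. Reimers and Stougie [8, Appendix B] gave a direct encoding of subset sum by those vertices of an unbounded polyhedron that have a specified positive coordinate. Such statements do not by themselves imply Theorem 1.1, for which one must also control all the remaining vertices.

**1.3. Tight inequalities.** Let $P$ be given by finitely many linear equations and inequalities. An inequality is *tight* at a point if it holds there with equality. The reduction uses only the following elementary property of vertices.

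**Fact 1.** *A point $z\in P$ is a vertex if and only if no other point of $P$ makes tight all the inequalities that are tight at $z$.*

Indeed, if $z'\ne z$ is such a point, then $z\pm\varepsilon(z'-z)\in P$ for small $\varepsilon>0$, so $z$ is not a vertex. Conversely, if $z$ is the midpoint of two distinct points of $P$, then every inequality tight at $z$ is tight at both of them.

## 2. A polyhedron associated with a CNF

**2.1. The construction.** Let $\phi=C_1\wedge\dots\wedge C_M$ be a CNF in $N$ variables. Write $[M]=\{1,\dots,M\}$, let $\Lambda$ be the set of all $2N$ literals, and let $\bar\ell$ denote the negation of $\ell\in\Lambda$. We regard clauses as subsets of $\Lambda$, and assume that

> $(*)$ $M\ge1$, no clause is empty, and no clause contains a complementary pair $\{\ell,\bar\ell\}$.

Satisfiability is NP-complete [4], and remains so under $(*)$. Indeed, clauses containing a complementary pair can be deleted, and a CNF with an empty clause or with no clauses is trivial to decide.

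We identify an *assignment* with its set $T\subseteq\Lambda$ of true literals. Thus $T$ contains exactly one literal of each complementary pair, and it satisfies $\phi$ if and only if it meets every clause.

Introduce a real variable $u_\ell$ for each literal and a real variable $y_j$, unrestricted in sign, for each clause. Let $P(\phi)\subseteq\mathbb R^{\Lambda}\times\mathbb R^M$ be the set of solutions $(u,y)$ of

$$u_\ell+u_{\bar\ell}+y_1+\dots+y_M=1\qquad\text{for each pair }\{\ell,\bar\ell\}, \tag{2.1}$$

$$u_\ell\ge0\qquad\text{for }\ell\in\Lambda, \tag{2.2}$$

$$u_\ell+y_j\ge0\qquad\text{for }j\in[M],\ \ell\in C_j. \tag{2.3}$$

Each inequality involves exactly one literal. For a fixed $j$, we call (2.3) the *inequalities of $C_j$*.

**2.2. The vertices.** For $j\in[M]$ and for an assignment $T$, define

$$p^j=(0,\,e_j),\qquad q^T=(\chi(\Lambda\setminus T),\,0),$$

where $e_j$ is the $j$th unit vector of $\mathbb R^M$ and $\chi(\cdot)$ denotes the characteristic vector.

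**Lemma 2.1.** *For every CNF $\phi$ satisfying $(*)$,*

$$\mathcal V(P(\phi))=\{p^1,\dots,p^M\}\cup\{q^T : T\text{ is an assignment satisfying }\phi\}.$$

*Proof.* Substitution shows that all the points $p^j$ and $q^T$ lie in $P(\phi)$, and that

- (a) the inequalities tight at $p^j$ are all those other than the inequalities of $C_j$;
- (b) the inequalities tight at $q^T$ are those whose literal belongs to $T$.

We first check that the listed points are vertices. Read as equations, the inequalities in (a) give $u=0$ and $y_k=0$ for $k\ne j$, and then (2.1) gives $y_j=1$. If $T$ satisfies $\phi$, the inequalities in (b) give $u_\ell=0$ for $\ell\in T$, and also $y=0$, since $T$ meets every clause. Then (2.1) gives $u_\ell=1$ for $\ell\notin T$. In both cases the point is uniquely determined, so it is a vertex by Fact 1.

Conversely, let $z=(u,y)$ be a vertex. If some clause $C_j$ has no inequality tight at $z$, then by (a) every inequality tight at $z$ is tight at $p^j$. Hence $z=p^j$ by Fact 1.

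Otherwise, every clause has an inequality tight at $z$, and so $y\le0$ by (2.2). Equation (2.1) now reads

$$u_\ell+u_{\bar\ell}=1+|y_1|+\dots+|y_M|. \tag{2.4}$$

Let $S$ be the set of literals of the inequalities (2.2) and (2.3) that are tight at $z$. Then $S$ meets every clause. For $\ell\in S$, either $u_\ell=0$, or $u_\ell=|y_j|$ for a clause $C_j$ containing $\ell$. No clause contains both $\ell$ and $\bar\ell$, so if both were in $S$ we would have

$$u_\ell+u_{\bar\ell}\le|y_1|+\dots+|y_M|,$$

contradicting (2.4). Therefore $S$ extends to an assignment $T$, and $T$ satisfies $\phi$. By (b), every inequality tight at $z$ is tight at $q^T$. Hence $z=q^T$ by Fact 1. $\square$

## 3. Hardness of vertex generation

*Proof of Theorem 1.1.* Problem $\mathrm{Dec}(P,\mathcal X)$ is in coNP. A missing vertex is certified by $n$ linearly independent rows of (1.1) which, taken as equations, define a point of $P\setminus\mathcal X$. This can be checked in polynomial time by Gaussian elimination.

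Given a CNF $\phi$ satisfying $(*)$, let $P=P(\phi)$ and $\mathcal X=\{p^1,\dots,p^M\}$. Writing each equation as two inequalities, we obtain in polynomial time a system (1.1) with entries in $\{0,\pm1\}$ and with

$$n=2N+M,\qquad m=4N+|C_1|+\dots+|C_M|.$$

By Lemma 2.1, we have $\emptyset\ne\mathcal X\subseteq\mathcal V(P)\subseteq\{0,1\}^n$; in particular, $P$ is pointed. By the same lemma,

$$\mathcal X=\mathcal V(P)\iff\phi\text{ is unsatisfiable}. \tag{3.1}$$

Thus $\mathrm{Dec}(P,\mathcal X)$ is coNP-hard on the stated class of instances.

By (3.1), one call of an incremental polynomial algorithm on $(P,\mathcal X)$ would decide satisfiability in polynomial time. Suppose finally that an algorithm solves $\mathrm{Gen}(P)$ on this class within $t(n,m,L,|\mathcal V(P)|)$ steps, for a polynomial $t$. Run it on $P(\phi)$ for $t(n,m,L,M)$ steps. By (3.1), it halts within this time with output $\mathcal X$ if and only if $\phi$ is unsatisfiable. Either algorithm would therefore imply $\mathrm P=\mathrm{NP}$. $\square$

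We end by explaining why the construction gives no such result for polytopes.

**Remark 3.1.** The assignments that do not satisfy $\phi$ reappear among the extreme directions. Suppose that $T$ misses $C_j$. Then $(\chi(\Lambda\setminus T),-e_j)$ is a nonzero vector in the face $\{u_\ell=0\text{ for }\ell\in T\}$ of the recession cone of $P(\phi)$. This cone is pointed, so the face contains an extreme direction $(u,y)$. The homogeneous form of (2.1) gives $u=\tau\,\chi(\Lambda\setminus T)$, where $\tau=-\sum_k y_k$. Here $\tau\neq0$, since otherwise $u=0$, $y\ge0$, and $\sum_k y_k=0$, which force $(u,y)=0$. Different assignments thus give different extreme directions, and

$$|\mathcal V(P(\phi))|+|\mathcal D(P(\phi))|\ge 2^N+M.$$

The joint list of vertices and extreme directions is therefore exponentially long in $N$, whether or not $\phi$ is satisfiable. To our knowledge, the complexity of generating such joint lists in general, or equivalently of vertex enumeration for polytopes, remains open.
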